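# Understanding how fast attention with a learned metric can propagate information

Claude

*Autonomous unpublished manuscript*

## Abstract

When its scores are squared distances, attention approximates a drift-diffusion process whose speed is set by a learned metric. This observation led Ruan and Zhang to propose metric-attention. How much speed can be learned? Is anything lost by giving up the dot product? We study the largest share of the averaged output that one of $N$ tokens can obtain after $L$ layers. For the dot product, one layer brings this share arbitrarily close to one. For metric-attention, we prove that it is at most $N^{-2^{-L}}$, whatever the feature maps and temperatures. For learned Riemannian distances, it is at most $N^{-4^{-L}}$. Both bounds are attained up to an absolute constant for all $N$ and $L$. For every unbounded metric space and fixed $L$, the optimal share is $N^{-q^{-L}+o(1)}$, where $q$ is a packing constant of the space. Finally, with features in $\mathbb R^d$, the depth needed to broadcast one token has order $\frac{2\log N}{d\log(4/3)}+\log_2\log N$, and this expression is asymptotically exact as $d,N\to\infty$.

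### Keywords

Metric-attention, information propagation, depth lower bound, attention sink, packing constant

## 1 Introduction

An attention block replaces each token by a learned weighted average of all tokens. Ruan and Zhang (2024) described the weights through a learnable pseudo-metric $f_\theta$. Building on Coifman and Lafon (2006), they showed that the block approximates one time step of a drift-diffusion equation when $f_\theta$ is a squared Riemannian distance. They then proposed *metric-attention*, in which $f_\theta(x,y)=\|\tilde f_\theta(x)-\tilde f_\theta(y)\|^2$ for a neural network $\tilde f_\theta$. A linear $\tilde f_\theta$ gives the L2 self-attention of Kim et al. (2021).

Ruan and Zhang point out that a network can accelerate the diffusion by shrinking distances, and that each layer can learn its own metric. The limit equation puts no bound on what these freedoms achieve. We determine the bound for a basic task, which is to spread the content of a few tokens over the whole sequence. Dot-product Transformers do this with attention sinks, which are tokens that most other tokens attend to (Xiao et al., 2024). Fesser et al. (2026) identify broadcasting as one function of sinks, and Ran-Milo (2026) proves that some tasks force sinks to appear.

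Several earlier results limit the effect of one token. Hahn (2020) obtained an $O(1/N)$ bound for soft attention, with a constant that depends on the weights. Kim et al. (2021) bounded the Euclidean Lipschitz constant of one L2 layer by $O(\sqrt N\log N)$, which gives no decay for the averaged output. The closest classical tools are the covering lemmas of nonparametric regression (Stone, 1977; Devroye and Krzyżak, 1989). They bound the column sums of a normalized kernel matrix by a constant depending on the dimension. This yields a logarithmic depth bound in each fixed dimension, but nothing when the dimension is unrestricted.

In this study, we allow arbitrary feature maps, temperatures and inputs, and we match the resulting bounds by constructions (Table 1). The principle is that one layer can turn $m$ informed tokens into about $m^q$, and no more. The exponent $q$ depends only on how well many points can be separated inside a ball. To our knowledge, neither these multilayer laws nor the matching constructions have appeared before.

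**Table 1.** Optimal influence of one token and optimal broadcast depth (Definition 2).

| Score $f_\theta$ | Influence after $L$ layers | Broadcast depth |
|---|---|---|
| Dot product | arbitrarily close to $1$ | $1$ |
| Squared Riemannian distance, dimension $\ge2$ | $\Theta(N^{-4^{-L}})$ | $\log_4\log N+O(1)$ |
| Metric-attention, unrestricted dimension | $\Theta(N^{-2^{-L}})$ | $\log_2\log N+O(1)$ |
| Metric-attention in $\mathbb R^d$ | $\Theta_{d,L}(1/N)$ | $\Theta(d^{-1}\log N+\log\log N)$ |
| Squared distance in an unbounded space, $q>1$ | $N^{-q^{-L}+o(1)}$ | $(1+o(1))\log_q\log N$ |

In Section 2, we define layers, influence and the exponent $q$. In Section 3, we state the propagation law and its sharp Euclidean and Riemannian forms, and extend them to several heads and to masks. In Section 4, we determine the cost of a small feature dimension. Section 5 discusses the results, and the appendices contain the proofs.

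## 2 From similarity computation to influence

Logarithms without a base are natural. Vector norms $\|\cdot\|_p$ use counting measure, and inequalities between vectors are entrywise.

### 2.1 Layers over a metric space

**Definition 1 (Layer).** Let $(X,\rho)$ be a metric space. Given points $x_1,\dots,x_N\in X$, not necessarily distinct, and $\beta>0$, put
$$
W_{jk}=e^{-\beta\rho(x_j,x_k)^2},\qquad D_j=\sum_kW_{jk},\qquad S_{jk}=\frac{W_{jk}}{D_j}.
$$
A *layer over $X$* is such a matrix $S$, or a limit of such matrices.

In the notation of Ruan and Zhang, $\beta=1/(2\epsilon)$. Note that $D_j\ge W_{jj}=1$.

Including limits makes the set of layers compact and changes none of the suprema below. If $X$ is unbounded, any token can be *parked*: we send it to infinity, so that its row and column become those of the identity. In $\mathbb R^d$ we may take $\beta=1$, and layers on disjoint sets of tokens can be run in parallel by translating them far apart.

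Definition 1 lets us place tokens freely. Actual networks can do the same.

**Proposition 1 (Realization).** *Let token $j$ be $(t_j,v_j)$, where $t_1,\dots,t_N$ are fixed distinct real position codes. Any sequence of layers over $\mathbb R^d$ is approximated arbitrarily well by the attention matrices of a metric-attention network. Its feature maps can be one-hidden-layer tanh networks that read only the position channel, so the same matrices act on every payload $v$.*

### 2.2 Influence and broadcast depth

After $L$ updates $H^{\rm new}=SH^{\rm old}$, the input has been multiplied by $P=S_L\cdots S_1$. The column averages of such a product are the usual measure of influence in opinion dynamics (Golub and Jackson, 2010).

**Definition 2 (Influence).** The optimal influence of $m$ tokens is
$$
I_X(N,L;m)=\max_{S_1,\dots,S_L}\ \frac1N\sum_{j=1}^N\sum_{i=1}^m(S_L\cdots S_1)_{ji},
$$
where the maximum is over layers over $X$. We write $I_X(N,L)$ when $m=1$. The *broadcast depth* $L_X(N)$ is the least $L$ with $I_X(N,L)\ge1/4$.

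Proposition 2 will explain the threshold $1/4$.

**Example 1.** Take the dot-product score $f_\theta(x,y)=-\beta xy$ with scalar features $x_1=2$ and $x_j=1$ for $j>1$. As $\beta\to\infty$, every row of the attention matrix concentrates on token $1$. One layer thus gives influence arbitrarily close to $1$.

### 2.3 The separation exponent

The next definition adapts the packing constants that Kottman (1970) introduced for Banach spaces.

**Definition 3 (Separation exponent).** For $n\ge2$, let
$$
\kappa_n(X)=\sup\Big\{\frac{\min_{j\ne k}\rho(x_j,x_k)}{r}:\ r>0,\ \ o,x_1,\dots,x_n\in X,\ \ \max_j\rho(o,x_j)\le r\Big\}.
$$
This sequence decreases to a limit $\kappa(X)\le2$. Put $q(X)=\max\{1,\kappa(X)^2\}$.

**Example 2.** In the Hilbert space $\ell^2$, the inequality $\sum_{j,k}\|x_j-x_k\|^2\le2n\sum_j\|x_j-o\|^2$ gives $\kappa_n^2\le2n/(n-1)$. Orthonormal vectors give $\kappa_n^2\ge2$. Hence $q(\ell^2)=2$. For the metric $\|x-y\|^\alpha$ with $0<\alpha<1$, it follows that $q=2^\alpha$.

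**Example 3.** In the hyperbolic plane $\mathbb H^2$, take $n$ equally spaced points on a circle of radius $r$. Their mutual distances are at least $2r-O_n(1)$, so $q(\mathbb H^2)=4$. The unit vectors show that $q(\ell^1)=4$ as well. In contrast, volume comparison gives $\kappa(\mathbb R^d)=0$ and $q(\mathbb R^d)=1$.

## 3 Limits of information propagation under a learned metric

### 3.1 Assumptions

We consider the information propagation network of Ruan and Zhang.

- **Assumption 1.** Each block performs the update $H^{\rm new}=SH^{\rm old}$.
- **Assumption 2.** Up to an additive constant, the score in each block is a squared distance.

Both assumptions are relaxed in Section 3.4. We do not assume a small temperature, a sampling model or any bound on the parameters. The placement of the tokens may depend on the layer and on the entire input.

### 3.2 The propagation law

**Theorem 1 (Propagation over any metric space).** *Let $X$ be an unbounded metric space and $q=q(X)$. As $N\to\infty$,*
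$$
I_X(N,L)=N^{-q^{-L}+o(1)}\quad\text{for each fixed }L\ge1,
\qquad\text{and}\qquad
\frac{L_X(N)}{\log\log N}\to\frac1{\log q}.
$$
*The last limit is $+\infty$ when $q=1$.*

To see where $q$ comes from, put $m$ informed tokens at the center of a ball, and spread $n$ receivers inside it. If a receiver has similarity $w$ with the center, its similarity with the other receivers can be made about $w^q$. The informed mass $mw$ then competes with the uninformed mass $1+nw^q$. The best choice of $w$ succeeds up to $n\approx m^q$. Theorem 1 says that no other arrangement improves this exponent, even by combining weak signals over many layers.

### 3.3 Euclidean and Riemannian metrics

The two settings of Ruan and Zhang admit a sharper statement.

- **(E)** Metric-attention with unrestricted feature dimension, that is, layers over $\ell^2$. Here we put $q=2$.
- **(R)** The tokens are $N$ fixed distinct points of a closed connected manifold $\mathcal M$ of dimension at least two. Each layer uses the distance of an arbitrary Riemannian metric on $\mathcal M$, and limits are again allowed. Here we put $q=4$.

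A *stage* is a finite or countable convex combination of nonnegative integer powers of layers. Examples are one layer, an average of heads, and the diffusion $e^{t(S-\mathrm{Id})}$ for any $t\ge0$. The last is the finite-sample form of the drift-diffusion equation with a frozen metric.

**Theorem 2 (Sharp propagation bounds).** *There is an absolute constant $c>0$ such that the following hold in both settings.*

1. *Every product $P$ of $L$ stages satisfies $\|Pv\|_{q^Lp}\le\|v\|_p$ for all $v$ and all $p\ge1$.*
2. *For all $L\ge1$ and $1\le m\le N$,*
$$
c\,\min\{1,\ mN^{-q^{-L}}\}\ \le\ I(N,L;m)\ \le\ \min\{1,\ mN^{-q^{-L}}\}.
$$
3. *The broadcast depth is $\log_q\log N+O(1)$.*

Part 1 shows that a longer diffusion time cannot replace a change of metric. With one Euclidean attention matrix, the influence of a token never exceeds $N^{-1/2}$, however often the matrix is applied.

The theorem also separates two mechanisms that the limit equation cannot distinguish. By Nash's embedding theorem, every Riemannian metric on $\mathcal M$ is induced by a smooth Euclidean feature map. Yet one Riemannian layer is worth two Euclidean layers for broadcasting. Negative curvature is responsible: if all learned metrics have nonnegative sectional curvature, part 1 holds with $q=2$ (Lemma 3).

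**Robustness.** The upper bound applies to the nonlinear network itself. Let $C$ be a nonempty convex set, and let $h_j^\ell$ be token $j$ after $\ell$ layers. By convexity, the vector of distances to $C$ satisfies $v^{\rm new}\le Sv^{\rm old}$. Part 1 and Hölder's inequality give
$$
\frac1N\sum_j\operatorname{dist}(h_j^L,C)\le N^{-q^{-L}}\sum_j\operatorname{dist}(h_j^0,C).
$$
Thus $o(N^{q^{-L}})$ bounded outliers cannot pull the pooled output a fixed distance from the convex hull of the other tokens. This holds even if they alter every attention matrix.

**Unlimited depth.** Some of the gap to Example 1 remains at every depth.

**Proposition 2.** *In any product of layers, over any metric spaces, every off-diagonal entry is at most $1/2$. For unbounded $X$ and $N\ge2$,*
$$
0.27\le\sup_L I_X(N,L)\le\tfrac12 .
$$

### 3.4 Multi-head attention, general pseudo-metrics and masks

**Proposition 3.** *In parts 1 and 2, consider setting (E) or (R).*

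1. *Suppose vector-valued signals satisfy $\|z_j^\ell\|\le\sum_aB_{\ell a}\|(S_{\ell a}z^{\ell-1})_j\|$, where each $S_{\ell a}$ is a layer or the identity and $B_{\ell a}\ge0$. With $B_\ell=\sum_aB_{\ell a}$,*
$$
\frac1N\sum_j\|z_j^L\|\le B_1\cdots B_L\,N^{-q^{-L}}\sum_j\|z_j^0\|.
$$
2. *If every logit of every layer is changed by at most $b$, the influence of $m$ tokens is at most $e^{4b}mN^{-q^{-L}}$.*
3. *Theorem 1 remains true under the causal mask, in which token $j$ attends only to tokens $k\le j$.*

Part 1 covers several heads, value matrices, skip connections and Lipschitz tokenwise maps that fix zero. If the gains $B_\ell$ are bounded, an averaged output of order one from a single unit signal still needs $(1-o(1))\log_q\log N$ layers. Part 2 covers asymmetric pseudo-metrics close to a squared distance, with a constant independent of the depth.

## 4 From unrestricted to finite feature dimension

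### 4.1 The optimal depth

In practice the feature dimension $d$ is much smaller than $N$. Put
$$
\Lambda(N,d)=\frac{2\log N}{d\log(4/3)}+\log_2\log N .
$$

**Theorem 3 (Depth and dimension).** *There is an absolute constant $C$ such that, for all $d\ge1$ and $N\ge16$,*
$$
\Lambda-\log_2(\Lambda+2)-11\ \le\ L_{\mathbb R^d}(N)\ \le\ C\Lambda .
$$
*Moreover, $L_{\mathbb R^d}(N)/\Lambda(N,d)\to1$ as $\min\{d,N\}\to\infty$. The upper bounds are attained by products $P$ with $P_{j1}>1/4$ for every token $j$.*

The number of informed tokens first squares in each layer. Once it is exponential in $d$, it grows by a factor of about $(4/3)^{d/2}$ per layer. In particular, depth $O(\log\log N)$ is possible exactly when $d=\Omega(\log N/\log\log N)$.

### 4.2 The cascade construction

A simple relay loses a fixed fraction of the signal at each step, which is too much when there are many steps. We avoid this loss by keeping all steps active together.

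1. Divide the tokens into levels of increasing size, with two groups at each level.
2. Inform the first two levels in a bounded number of layers.
3. In each round, one group at every level sends to the next level, while the other receives from the previous level. The two groups then exchange roles.

Read backwards, this network is a random walk that drifts towards the first level, so errors are corrected and do not accumulate. The idea that changing reversible weights can create a drift is known from walks on evolving graphs (Avin et al., 2008; Amir et al., 2020). Here the weights must come from distances, and the drift must have the optimal speed.

## 5 Conclusion

We determined how fast attention with a learned metric can spread information from a few tokens. A packing constant of the feature space gives the exact exponent at every fixed depth. A Riemannian layer can raise the number of informed tokens to the fourth power, a Euclidean layer can square it, and a layer of fixed Euclidean dimension can only multiply it by a constant.

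Other studies of deep attention use different mechanisms. Chen et al. (2024) obtain size lower bounds for multilayer decoders from communication complexity. Rola (2026) studies the contraction of products of attention matrices through the Dobrushin coefficient. Our bounds come from the geometry of the scores and hold at unlimited width and precision.

The results have three limitations. First, influence measures the content carried by the averages. It does not bound a signal that acts only by steering later attention weights. Second, our constructions use feature maps whose size grows with $N$, and we do not claim that training finds them. Third, $\log\log N$ is small at practical lengths, so the dimension-free bounds matter most for networks with few distinct attention matrices.

Two constants remain open. What is the best influence at unlimited depth as $N\to\infty$? What is the leading constant of $L_{\mathbb R^d}(N)$ when $d$ is fixed?

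# Appendices

## A Proof of the upper bounds on influence

Bounds on the columns of $S$ and its powers pass to limits. In proving them, we may therefore assume that a layer comes from an actual placement. We write $e_i$ for the $i$-th coordinate vector.

**Lemma 1.** *Let $s,C\ge1$, and let $Q$ be a row-stochastic matrix with $\|Qe_i\|_s\le C$ for all $i$. Then $\|Qv\|_{sp}\le C^{1/p}\|v\|_p$ for all $p\ge1$. If $s>1$ and $P$ is a product of $L$ such matrices, then*
$$
\tfrac1N\|Pv\|_1\le C^{s/(s-1)}N^{-s^{-L}}\|v\|_1 .
$$

**Proof:** The triangle inequality gives $\|Qu\|_s\le C\|u\|_1$, and Jensen's inequality gives $|Qv|^p\le Q|v|^p$. Hence
$$
\|Qv\|_{sp}^p\le\big\|Q|v|^p\big\|_s\le C\|v\|_p^p .
$$
Apply this with $p=1,s,\dots,s^{L-1}$. The constants multiply to at most $C^{s/(s-1)}$. Finally, use $\frac1N\|u\|_1\le N^{-1/p}\|u\|_p$ with $p=s^L$. $\square$

**Lemma 2.** *For every $s>q(X)$ there is a constant $C=C(X,s)$ such that $\|Se_i\|_s\le C$ for all $N$, all layers $S$ over $X$ and all $i$. The same holds under the causal mask.*

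**Proof:** Choose $\lambda>\kappa(X)$ with $\lambda^2<s$, and then $n$ with $\kappa_n(X)<\lambda$. For integers $k,u\ge0$, let
$$
B_{k,u}=\{j:\ k\le\beta\rho(x_j,x_i)^2<k+1,\quad e^u\le D_j<e^{u+1}\}.
$$
In the causal case, $D_j$ denotes the masked row sum, which is still at least $1$. These sets partition the tokens.

Fix a nonempty $B_{k,u}$, of size $b$. Join two of its tokens when $\beta\rho^2\le\lambda^2(k+1)$, and let $E$ be the number of edges. All these tokens lie in a ball of radius $\sqrt{(k+1)/\beta}$, so the graph has no independent set of size $n$. By Turán's theorem, it has an independent set of size at least $b^2/(b+2E)$. Thus $b+2E\ge b^2/n$.

Every token attends to itself. With or without the mask, at least one endpoint of each edge attends to the other. Therefore
$$
b\,e^{u+1}\ge\sum_{j\in B_{k,u}}D_j\ge(b+E)\,e^{-\lambda^2(k+1)}\ge\frac{b^2}{2n}\,e^{-\lambda^2(k+1)} .
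$$
It follows that $b\le2n\,e^{u+1+\lambda^2(k+1)}$. On $B_{k,u}$ we have $S_{ji}\le e^{-k-u}$, so
$$
\sum_jS_{ji}^s\le2n\,e^{1+\lambda^2}\sum_{k,u\ge0}e^{-(s-\lambda^2)k-(s-1)u}.
$$
The series converges because $s>\max\{1,\lambda^2\}$. $\square$

The next lemma collects elementary one-step estimates. Its last part is a Gaussian form of the covering lemmas mentioned in the introduction.

**Lemma 3.**

1. *Every stage $Q$ built from layers over arbitrary metric spaces satisfies $\|Qe_i\|_4\le1$.*
2. *Over $\ell^2$, or over complete connected manifolds of nonnegative sectional curvature, every stage satisfies $\|Qe_i\|_2\le1$.*
3. *Every layer over $\mathbb R^d$ satisfies $\|Se_i\|_1\le\gamma$, where $\gamma=(4/3)^{d/2}$.*

**Proof:** We first show that
$$
\sum_jW_{ji}^q/D_j\le1, \tag{1}
$$
with $q=4$ in case 1 and $q=2$ in case 2.

In any metric space, $\rho(x_j,x_k)^2\le2\rho(x_j,x_i)^2+2\rho(x_k,x_i)^2$. Hence $W_{jk}\ge W_{ji}^2W_{ki}^2$ and $D_j\ge W_{ji}^2\sum_kW_{ki}^2$. Substituting this bound gives (1) with $q=4$.

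A finite configuration in $\ell^2$ lies in some $\mathbb R^d$. Take $\beta=1$ and $x_i=0$. The functions $\Phi_j(z)=(4/\pi)^{d/4}e^{-2|z-x_j|^2}$ satisfy $\langle\Phi_j,\Phi_k\rangle=W_{jk}$ in $L^2(\mathbb R^d)$. For real numbers $c_j$, the inequality $2c_jc_k\le c_j^2+c_k^2$ gives
$$
\Big\|\sum_jc_j\Phi_j\Big\|^2\le\sum_jD_jc_j^2 .
$$
Let $F\in L^2$ have norm one, and take $c_j=\langle F,\Phi_j\rangle/D_j$. Then $\sum_jD_jc_j^2=\langle F,\sum_jc_j\Phi_j\rangle\le(\sum_jD_jc_j^2)^{1/2}$, that is,
$$
\sum_j\langle F,\Phi_j\rangle^2/D_j\le1 .
$$
The choice $F=\Phi_i$ gives (1) with $q=2$. For $F(z)=(4/(3\pi))^{d/4}e^{-2|z|^2/3}$, a Gaussian integral gives $\langle F,\Phi_j\rangle^2=(3/4)^{d/2}e^{-|x_j|^2}=W_{ji}/\gamma$. This proves part 3.

Under nonnegative curvature, choose tangent vectors $u_j$ at $x_i$ with $\exp(u_j)=x_j$ and $|u_j|=\rho(x_i,x_j)$. Toponogov's hinge theorem states that $\rho(x_j,x_k)\le|u_j-u_k|$. Replacing the $x_j$ by the $u_j$ preserves $W_{ji}$ and can only decrease $D_j$. So (1) follows from the Euclidean case.

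Since $D_j\ge1$ and $q\ge2$, inequality (1) implies $\sum_jD_jS_{ji}^q\le1$. By Jensen's inequality and the symmetry of $W$,
$$
\sum_jD_j|(Sv)_j|^q\le\sum_{j,k}W_{jk}|v_k|^q=\sum_kD_k|v_k|^q .
$$
Thus $\|S^te_i\|_q\le1$ for every integer $t\ge1$, and trivially for $t=0$. Convex combinations preserve this bound. $\square$

## B Proof of the propagation laws

Throughout this appendix, $X$ is unbounded.

**Lemma 4 (Seeding).** *For every $M$ there is $L_0(M)$, independent of $N$, such that some product $P$ of at most $L_0(M)$ layers has $P_{j1}\ge0.27$ for all $j\le\min\{M,N\}$.*

**Proof:** Start from $e_1$, so that all values stay nonnegative. Suppose the first $k$ tokens have values at least $\alpha$. Put them at one point, put token $k+1$ at another, and park the rest. By choosing $\beta$, we can give the two points any similarity $w\in(0,1)$.

The resulting block is a positive stochastic matrix with stationary law proportional to $D_j$. This law gives the first $k$ tokens the mass
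$$
\frac{k(k+w)}{k(k+w)+1+kw}\ \longrightarrow\ \frac{k^2}{k^2+1}\qquad(w\to0).
$$
Take $w$ small and repeat the layer sufficiently often. The first $k+1$ values are then at least $\alpha k^2/(k^2+1)$, up to an arbitrarily small error. These choices do not depend on $N$. The lemma follows from
$$
\prod_{k\ge1}\frac{k^2}{k^2+1}=\frac{\pi}{\sinh\pi}>0.272 .\qquad\square
$$

**Lemma 5 (Relay).** *Suppose $q=q(X)>1$. Let $y_0\ge1$, $y_\ell\ge2y_{\ell-1}$ and $y_L=N$. Define*
$$
A_0=\{j:\ j\le\min\{m,y_0\}\},\qquad A_\ell=\{j:\ y_{\ell-1}<j\le y_\ell\}.
$$
*Then some product $P$ of $L$ layers satisfies, for every $j\in A_L$,*
$$
\sum_{i\in A_0}P_{ji}\ \ge\ \prod_{\ell=1}^L\Big(1+\frac{2y_\ell^{1/q}}{|A_{\ell-1}|}\Big)^{-1}. \tag{2}
$$
*Moreover, $|A_0|\ge\frac12\min\{m,y_0\}$ and $|A_\ell|\ge y_\ell/4$ for $\ell\ge1$.*

**Proof:** Fix $\ell$ and $0<\lambda<\kappa(X)$. By Definition 3, we can place $A_\ell$ in a ball of some radius $r$ with mutual distances at least $\lambda r$. Put $A_{\ell-1}$ at the center, choose $\beta$ so that $w:=e^{-\beta r^2}=y_\ell^{-1/q}$, and park the other tokens.

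A token of $A_\ell$ has total similarity at least $|A_{\ell-1}|w$ with $A_{\ell-1}$. Its remaining similarity is at most $1+y_\ell w^{\lambda^2}$, which tends to $2$ as $\lambda\to\kappa(X)$. By compactness, there is a layer in which every row in $A_\ell$ gives $A_{\ell-1}$ at least the $\ell$-th factor in (2). Multiplying these layers proves (2).

The size bounds hold because $\lfloor y\rfloor\ge y/2$ for $y\ge1$, and $(y/2,y]$ contains at least $\lfloor y\rfloor/2$ integers. $\square$

**Lemma 6.** *If $q=q(X)>1$, there is $c_q>0$ such that, for all $L\ge1$ and $1\le m\le N$,*
$$
I_X(N,L;m)\ge c_q\min\{1,mN^{-q^{-L}}\}.
$$
*Also, $L_X(N)\le\log_q\log N+O_q(1)$.*

**Proof:** The case $N=1$ is trivial. Suppose first that $2^L\le N$. Apply Lemma 5 with
$$
y_\ell=2^\ell Z^{q^\ell},\qquad Z=(N/2^L)^{q^{-L}}\in[1,N^{q^{-L}}].
$$
The first factor in (2) is at least $\frac19\min\{1,m/Z\}$. For $\ell\ge2$, the $\ell$-th factor is at least $(1+16\cdot2^{-\ell(1-1/q)})^{-1}$, and the infinite product of these numbers is positive. Since $|A_L|\ge N/2$, the first claim follows in this case.

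If $2^L>N$, use the construction with $\lfloor\log_2N\rfloor$ layers, followed by identity layers. Then $Z<2$, so the influence is bounded below by a constant depending only on $q$.

For the second claim, put $a=q/(q-1)$ and fix $R\ge2$ so large that
$$
0.27\,(1-1/R)\prod_{\ell\ge1}\big(1+8R^{-\ell/a}\big)^{-1}>\tfrac14 . \tag{3}
$$
Let
$$
L=\lceil\log_q\log_2N\rceil,\qquad Z=(N/R^{L+a})^{q^{-L}},\qquad y_\ell=R^{\ell+a}Z^{q^\ell}.
$$
For large $N$ we have $1\le Z\le2$, so $y_0\le M:=\lceil2R^a\rceil$. Also $y_\ell^{1/q}/y_{\ell-1}=R^{-\ell/a}$ and $|A_L|\ge(1-1/R)N$. Seed $M$ tokens by Lemma 4, and then apply Lemma 5 with $m=M$. The resulting influence is at least the left side of (3), and the depth is at most $L+L_0(M)$. Lemma 4 alone covers bounded $N$. $\square$

**Proof of Theorem 1.** By Lemmas 1 and 2, for each $s>q$ there is $C_s$ such that
$$
I_X(N,L)\le C_sN^{-s^{-L}}\qquad\text{for all }N,L.
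$$
In particular, $L_X(N)\ge\log_s\log N-O_{X,s}(1)$. Letting $s\downarrow q$ gives the upper bound on influence and the lower bound on depth.

If $q>1$, Lemma 6 gives the reverse bounds. If $q=1$, identity layers give $I_X(N,L)\ge1/N$, and the lower bound on depth already shows that $L_X(N)/\log\log N\to\infty$. $\square$

**Proof of Theorem 2.** Part 1 follows from Lemma 3 and repeated use of Lemma 1 with $C=1$. Taking $v=e_1+\dots+e_m$ gives the upper bound in part 2, and hence the lower bound in part 3. In setting (E), Lemma 6 and Example 2 give the reverse bounds.

In setting (R), by Lemma 6 and Example 3 it suffices to realize every layer over $\mathbb H^2$. Since limits are allowed, we may assume that the hyperbolic points are distinct. Regard $\mathbb H^2$ as a totally geodesic subspace of $\mathbb H^n$, where $n=\dim\mathcal M$, and suppose the points lie in a ball of radius $R$.

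Identify the concentric closed ball of radius $3R$ with a coordinate ball in $\mathcal M$, and extend its metric to $\mathcal M$ by a partition of unity. A path between two of the points that leaves the larger ball has length at least $4R$, while their hyperbolic distance is at most $2R$. So all their distances are preserved. Because $\mathcal M$ is connected and $n\ge2$, some diffeomorphism carries the prescribed $N$ points to these points, in order. Pulling back the metric completes the proof. $\square$

## C Proof of the optimal depth in finite dimension

All layers in this appendix are over $\mathbb R^d$ with $\beta=1$, and $\gamma=(4/3)^{d/2}$.

Let $A$ and $B$ be disjoint sets of tokens, of sizes $a\ge1$ and $b\ge0$, and let $0<\eta<1$. An *$\eta$-link of length $\tau$ from $A$ to $B$* is a product of $\tau$ layers on $A\cup B$ in which every row puts mass at least $1-\eta$ on $A$.

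**Lemma 7 (Cascade).** *Let $0<\delta\le1$ and $\eta=10^{-4}\delta$. Partition the tokens into groups $G_{k,\sigma}$, with level $0\le k\le K$ and $\sigma\in\mathbb Z/2$. Suppose there is an $\eta$-link of length $\tau$ from $G_{k-1,\sigma}$ to $G_{k,\sigma+1}$ for every $1\le k\le K$ and both $\sigma$. Then, in some product of $\tau\lceil(1+\delta)K\rceil$ layers, every row puts mass at least $0.97$ on levels $0$ and $1$.*

**Proof:** Read second indices modulo $2$. In round $t\ge1$, run the links from $G_{k-1,t-1}$ to $G_{k,t}$ in parallel for $1\le k\le K$. Park the remaining groups $G_{0,t}$ and $G_{K,t-1}$. Let $Q_t$ be the matrix of this round.

Define a vector $V_t$ by
$$
V_t=100^k\ \text{ on }G_{k,t},\qquad V_t=100^{k+1}\ \text{ on }G_{k,t+1}.
$$
Put $\theta=(1+\delta)/100$. There are three kinds of rows.

- On both groups of the $k$-th link, $V_t=100^k$ and $Q_tV_{t-1}\le100^{k-1}+\eta\,100^{k+1}=\theta V_t$.
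- On $G_{K,t-1}$, we have $Q_tV_{t-1}=V_t/100$.
- On $G_{0,t}$, we have $Q_tV_{t-1}=100$.

Hence $Q_tV_{t-1}\le\theta V_t+100$ in every coordinate.

Let $T=\lceil(1+\delta)K\rceil$. Since $(1+\delta)^{1+\delta}\le e^{2\delta}\le100^\delta$, we have $\theta^T\le100^{-K}$. The matrices $Q_t$ are stochastic and $V_T\le100^{K+1}$, so iteration gives
$$
Q_T\cdots Q_1V_0\le\theta^TV_T+\frac{100}{1-\theta}<300 .
$$
On levels $k\ge2$ we have $V_0\ge10^4$. Every row therefore gives these levels mass less than $0.03$. $\square$

**Lemma 8 (Links on a line).** *If $a\ge8/\eta^2$ and $b\le2a$, there is an $\eta$-link of length $\tau=\lceil32/\eta^2\rceil$ over $\mathbb R$.*

**Proof:** Since $\lfloor\eta^2a/8\rfloor\ge\eta^2a/16$, we can split $B$ into $\tau$ batches $B_i$, possibly empty, of size at most $\eta^2a/8$. In layer $i$, put $A$ at one point and $B_i$ at another, with similarity $w=\eta/4$. Park the other batches.

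A row in $A$ puts mass at most $|B_i|w/a$ outside $A$. These bounds sum over $i$ to at most $\eta/2$. A row in $B_i$ puts mass at most $|B_i|/(aw)\le\eta/2$ outside $A$.

Row $j$ of the product is the final law of the Markov chain that starts at $j$ and uses the layers in reverse order. Started in $B_i$, the chain waits until layer $i$ and then enters $A$ with probability at least $1-\eta/2$. Once in $A$, it ever leaves with probability at most $\eta/2$. $\square$

For $d\ge6$, let $\xi$ be the first coordinate of a uniform unit vector in $\mathbb R^d$. Put
$$
\psi(u)=\mathbb E\,e^{u(2\xi-1)},\qquad u_*=(d-3)/3 .
$$

**Lemma 9 (Links on a sphere).** *Let $u>0$. If $e^u\le\eta a/2$ and $b\,\psi(u)\le\eta a/2$, there is an $\eta$-link of length one. Moreover,*
$$
e^{-u}\le\psi(u)\le e^{-u+2u^2/d},\qquad\psi(u_*)\le2\sqrt d/\gamma . \tag{4}
$$

**Proof:** The first inequality in (4) is Jensen's. The second holds because the odd moments of $\xi$ vanish and $\mathbb E\xi^{2k}\le(2k-1)!!/d^k$.

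For the third, $\xi$ has density $c_d(1-t^2)^{(d-3)/2}$ on $[-1,1]$, with $c_d\le\sqrt{d/(2\pi)}$. By concavity,
$$
\tfrac12\log(1-t^2)\le\tfrac12\log\tfrac34-\tfrac13(2t-1).
$$
Multiplying by $d-3$, exponentiating and integrating gives $\psi(u_*)\le2c_d(3/4)^{(d-3)/2}\le2\sqrt d/\gamma$.

Now put $A$ at the origin. Put $B$ on the sphere of radius $\sqrt u$ so as to minimize $\sum_{j\ne k\in B}W_{jk}$. Each point then minimizes its total similarity to the other points of $B$. This total is at most its average over the sphere, which is at most $be^{-u}\psi(u)$. So a row in $B$ puts mass at most
$$
\frac{1+be^{-u}\psi(u)}{ae^{-u}}=\frac{e^u+b\psi(u)}a\le\eta
$$
outside $A$. A row in $A$ puts mass at most $be^{-u}/a\le b\psi(u)/a\le\eta$ outside $A$. $\square$

**Proof of Theorem 3.**

*Lower bound.* Let $L=L_{\mathbb R^d}(N)$ and $0\le k\le L$. By Lemmas 1 and 3, the first $k$ layers map $\ell^1$ to $\ell^{2^k}$ with norm at most one. Each later layer has norm at most $\gamma^{2^{-k}}$ on $\ell^{2^k}$. Hence
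$$
\tfrac14\le\big(\gamma^{L-k}/N\big)^{2^{-k}} . \tag{5}
$$
The choice $k=L$ shows that $2^L\ge\log_4N$. We may therefore take $k=\lfloor\log_2\min\{d,\log_4N\}\rfloor$. Then $2^k\log4/\log\gamma<10$, and (5) gives
$$
L\ge\frac{\log N}{\log\gamma}+\log_2\min\{d,\log_4N\}-11 .
$$
Since $\log N/\min\{d,\log_4N\}\le\Lambda+2$, the stated lower bound follows.

*Assembling the network.* Fix $0<\delta\le1/6$ and $\eta=10^{-4}\delta$. Suppose that $a_0,a_1,\dots$ are positive integers, and that $a_k$ tokens can be linked to any set of at most $a_{k+1}$ tokens by an $\eta$-link of length $\tau$.

Fill the levels in order, with two groups of size $a_k$ at level $k$, until the tokens run out. Let $K$ be the last nonempty level. Only this level can be incomplete, and it never sends. Apply Lemma 4 with $M=2a_0+2a_1$, followed by Lemma 7. Every token receives at least $0.27\cdot0.97>1/4$ from token $1$. Thus
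$$
L_{\mathbb R^d}(N)\le L_0(2a_0+2a_1)+\tau\lceil(1+\delta)K\rceil . \tag{6}
$$

*Bounded dimension.* Take $\delta=1/6$ and $a_k=2^k\lceil8/\eta^2\rceil$, and use Lemma 8. Then $K\le\log_2N$. So (6) gives $L_{\mathbb R^d}(N)=O(\log N)$ with an absolute constant, for every $d\ge1$.

*Large dimension.* Define the sizes recursively by
$$
z_k=\log(\eta a_k/2),\qquad u_k=\min\{z_k,u_*\},\qquad a_{k+1}=\lfloor e^{z_k}/\psi(u_k)\rfloor .
$$
Choose $a_0$, depending only on $\delta$, so that $z_0\ge\delta^{-1}\log(4/\eta)$. Lemma 9 provides the required links with $\tau=1$. By (4), $a_1\le e^{2z_0}\le a_0^2$, so seeding takes $O_\delta(1)$ layers.

By (4), $\psi(u_k)\le1$, so rounding down loses at most a factor of two. Hence
$$
z_{k+1}\ge z_k-\log\psi(u_k)-\log(4/\eta).
$$
Choose $d_0(\delta)\ge6$ so that $\log(8\sqrt d/\eta)\le\delta\log\gamma$ for $d\ge d_0(\delta)$. For such $d$, (4) shows inductively that $z_k$ increases and that
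$$
z_{k+1}\ge
\begin{cases}
(2-3\delta)\,z_k,& z_k\le\delta d,\\
\frac76\,z_k,&\delta d<z_k\le u_*,\\
z_k+(1-\delta)\log\gamma,& z_k>u_*.
\end{cases}
$$
In the first two cases we used $\log(4/\eta)\le\delta z_k$. The second case occurs only $O_\delta(1)$ times. Once $z_k\ge\log N$, we have $a_k\ge N$ and so $K\le k$. Consequently,
$$
K\le\frac{\log\log N}{\log(2-3\delta)}+\frac{\log N}{(1-\delta)\log\gamma}+O_\delta(1).
$$

Insert this in (6). With $\delta=1/6$, it gives depth $O(\Lambda)$ for $d\ge d_0(1/6)$, and the construction on the line covers smaller $d$. Letting $\min\{d,N\}\to\infty$ and then $\delta\to0$ gives $\limsup L_{\mathbb R^d}(N)/\Lambda\le1$. Since $\Lambda\to\infty$, the lower bound shows that the ratio tends to one. $\square$

## D Proof of the propositions

**Proof of Proposition 1.** Suppose the current position codes $t_j$ are distinct. For $j\ne k$, the difference $(St)_j-(St)_k$ is a real-analytic function of the placement in $(\mathbb R^d)^N$. It is not identically zero, because $S$ can approach the identity. So the placements that keep all codes distinct are dense.

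Choose such a placement whose matrix is close to the desired layer. A one-hidden-layer network with a continuous non-polynomial activation can interpolate arbitrary values at finitely many distinct points (Pinkus, 1999, Theorem 5.1). Applying this to each coordinate gives a tanh feature map that realizes the placement. Continue with the next layer. $\square$

**Proof of Proposition 2.** For $j\ne i$ we have
$$
S_{ji}\le\frac{W_{ji}}{1+W_{ji}}\le\frac12,\qquad S_{ii}\le\frac1{1+W_{ji}} .
$$
Thus $S_{ji}+S_{ki}\le1$ for every $i$ whenever $j\ne k$. So $(Sv)_j+(Sv)_k$ is a combination of the $v_i$ with coefficients in $[0,1]$ that sum to $2$. Hence a layer cannot increase the sum of the two largest entries of $v$. For a column of a product this sum is at most $1$, so the average of the column is at most $1/2$.

Let $v$ be the $i$-th column of a product, and suppose inductively that $u=\max_{k\ne i}v_k\le1/2$. Since $v_i\le1-u$, for $j\ne i$ we get
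$$
(Sv)_j\le u+S_{ji}(1-2u)\le\tfrac12 .
$$
This proves the bound on off-diagonal entries. The lower bound $0.27$ is Lemma 4 with $M=N$. $\square$

**Proof of Proposition 3.** For part 1, we may assume that every $B_\ell$ is positive. The vector $v^\ell_j=\|z_j^\ell\|$ satisfies $v^\ell\le B_\ell Q_\ell v^{\ell-1}$, where $Q_\ell=\sum_a(B_{\ell a}/B_\ell)S_{\ell a}$ is a stage. Apply Lemmas 1 and 3.

For part 2, a perturbed attention matrix is stochastic and is entrywise at most $e^{2b}S$. Apply Lemma 1 with $s=q$ and $C=e^{2b}$, noting that $q/(q-1)\le2$.

For part 3, Lemma 2 already includes the mask. In Lemma 5 every sender precedes its receivers, so the mask removes only competing similarities. To replace Lemma 4, put the first $\min\{M,N\}$ tokens at one point and park the rest. The masked block is a Markov chain absorbed at token $1$. A power depending only on $M$ therefore gives each of these tokens weight at least $0.27$ on token $1$. The proofs of Lemma 6 and Theorem 1 now apply unchanged. $\square$
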